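# Remote K-sets: a fixed-parameter ratio 2+ε for spanning structures, and hardness above 2 for Steiner trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *remote K-set problem* asks for $K$ nodes of an $n$-node metric graph on which a prescribed minimum structure is as heavy as possible. Halldórsson, Iwano, Katoh and Tokuyama obtained the approximation ratios 4, 3 and 3 for spanning trees, tours and Steiner trees, against the lower bounds 2, 2 and 4/3.

We prove the following.

1. Every structure with a prescribed number of edges and no extra nodes, including spanning trees and tours, has a $(2+\varepsilon)$-approximation in time $f(K,\varepsilon)\,n$. For spanning trees the time is $(K/\varepsilon)^{O(K)}n$.
2. For each such structure, no algorithm reading $o(n^2)$ distances beats 2. For spanning trees and tours, no fixed-parameter algorithm has a constant ratio below 2 unless FPT = W[1].
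3. For some constant $\delta>0$, the Steiner-remote problem is NP-hard to approximate within $2+\delta$. Under the Exponential Time Hypothesis, this bound also holds for fixed-parameter algorithms.
4. The decision version of the Steiner-remote problem is $\Sigma_2^p$-complete.

## 1 Introduction

Let $G=(V,E)$ be a *metric* graph on $n$ nodes, that is, a complete graph whose non-negative weights $d(u,v)$ obey the triangle inequality. For $P\subseteq V$, we write $MST(P)$, $TSP(P)$ and $St(P)$ for a minimum spanning tree, a shortest tour and a minimum Steiner tree of $P$, and $l(\cdot)$ for total weight. A *K-set* is a set of $K$ distinct nodes, where $2\le K\le n$.

A *spanning structure* is a nonempty family $\Pi$ of loopless multigraphs on $\{1,\dots,K\}$. We require that it is closed under renaming the vertices and that all its members have the same number $m\ge1$ of edges. For a K-set $P=\{p_1,\dots,p_K\}$, put
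$$l_\Pi(P)=\min_{F\in\Pi}\ \sum_{ij\in F}d(p_i,p_j).$$
Spanning trees and Hamiltonian cycles give $l(MST(P))$ and $l(TSP(P))$. Other examples are perfect matchings, stars, balanced complete bipartite graphs, and forests with a given number of components. Steiner trees are not of this form, because they may use nodes outside $P$.

**Π-remote K-set problem:** Maximize $l_\Pi(P)$ over all K-sets $P$. The *MST-remote* and *TSP-remote* problems are special cases.

**Steiner-remote K-set problem:** Maximize $l(St(P))$ over all K-sets $P$.

An algorithm has *ratio* $\alpha$ if it always outputs a K-set whose value is at least $1/\alpha$ times the optimum. It is a *fixed-parameter* algorithm if it runs in time $f(K)n^{O(1)}$ for a computable $f$. In our algorithms, reading a distance and performing an arithmetic operation take unit time.

Halldórsson, Iwano, Katoh and Tokuyama [11] introduced the MST, TSP and Steiner versions. They showed that the greedy furthest-point algorithm has ratios 4, 3 and 3, and that ratios below 2, 2 and 4/3 are NP-hard. They conjectured that 4 is the true bound for spanning trees. They also asked whether the Steiner version is $\Sigma_2^p$-hard. Since their application was to select a few starting cities in a very large TSP instance, they asked for subquadratic algorithms as well.

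Chandra and Halldórsson [5] extended the study to other structures, and the subject is now called diversity maximization. Later work includes constant ratios for matchings [15, 2], constant-factor core-sets in general metrics [12], and $(1+\varepsilon)$-core-sets in doubling metrics [4]. We know of no published improvement of the six bounds above for general metrics, even with $K$ as a parameter.

We determine the best ratio for spanning trees and tours in the parameterized setting. For every spanning structure, the ratio $2+\varepsilon$ is attainable in time linear in $n$ for fixed $K$ and $\varepsilon$ (Corollary 3.3). One list of candidates, whose length does not depend on $n$, serves all structures at once. The constant 2 is optimal among subquadratic algorithms. Assuming FPT ≠ W[1], it is also optimal among fixed-parameter algorithms for spanning trees and tours.

One might therefore expect 2 to be the answer for Steiner trees too. It is not, unless P = NP. We raise the NP-hardness bound from 4/3 to a constant strictly larger than 2 (Theorem 2.3). The excess over 2 is small, and we do not estimate it. The same bound holds for fixed-parameter algorithms under the Exponential Time Hypothesis (ETH). Under ETH and with $K$ as a parameter, Steiner trees are thus strictly harder to approximate than spanning trees and tours. We also settle the $\Sigma_2^p$ question (Proposition 2.7).

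The analysis in [11] moves each optimal node to its nearest greedy center, so an edge can lose the covering radius at both ends. We instead choose the nodes one at a time, and recompute the centers among the nodes that are still far enough from the earlier choices. An edge then loses the radius at one end only. Guessing centers and rounded distances is familiar from parameterized clustering [6], as is filtering candidates by distance constraints [1]. One-at-a-time replacement is used for diverse families of sets in [13].

Our running times are exponential in $K$. We do not determine the best polynomial-time ratio for unrestricted $K$.

## 2 Hardness results

We begin with two simple bounds showing that the ratio of Section 3 cannot be improved. Both use the metrics with distances 1 and 2 from [11].

**Proposition 2.1** *Fix $K$ and a spanning structure $\Pi$. For any algorithm, possibly randomized, that reads $o(n^2)$ distances, there are metric graphs on which it returns half the optimum with probability $1-o(1)$.*

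**Proof** Choose a K-set $Q$ uniformly at random. Give weight 2 to the pairs inside $Q$ and weight 1 to all others. The optimum is $2m$.

Run the algorithm on the graph with all weights 1, and mark the pairs that it reads and the pairs inside its output. There are $o(n^2)$ marked pairs, and each lies inside $Q$ with probability $K(K-1)/(n(n-1))$. So with probability $1-o(1)$ none of them does. In that case the algorithm behaves identically on the true input, and its output has value $m$. □

**Proposition 2.2** *Unless FPT = W[1], no fixed-parameter algorithm has a constant ratio below 2 for the metric MST-remote or TSP-remote K-set problem.*

**Proof** By Lin's theorem [14], for every constant $c$ it is W[1]-hard to distinguish graphs $H$ with independence number $\alpha(H)\ge K$ from those with $\alpha(H)<K/c$. Give weight 1 to the edges of $H$ and weight 2 to the other pairs. In the first case the optimum is $2m$.

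In the second case, partition any K-set into as few paths of $H$ as possible. Taking one end of each path gives an independent set, so there are fewer than $K/c$ paths. Linking them gives a spanning tree or a tour of weight at most $m+K/c\le(1+2/c)m$.

The value of an output set can be computed in time depending only on $K$. Hence, for large $c$, a ratio below 2 would distinguish the two cases. □

The main result of this section is the following.

**Theorem 2.3** *There is a constant $\delta>0$ such that the metric Steiner-remote K-set problem has*

*(a) no polynomial-time algorithm of ratio $2+\delta$, unless P = NP;*

*(b) no fixed-parameter algorithm of ratio $2+\delta$, unless ETH fails.*

Our graph has edges of weights $w$ and 1, for a constant $w$. In a no-instance, each terminal of any K-set needs about one long edge, and the short edges can be shared by many terminals. In a yes-instance, some K-set costs two long edges and a full short edge per terminal. We combine two label cover instances, one for each edge length.

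**The source problem:** Consider systems $\psi$ of constraints on $k$ variables, where the alphabet is part of the input. Each constraint involves two distinct variables, and each variable occurs in at most $D$ constraints. Call $\psi$ a *yes-instance* if it is satisfiable, and a *no-instance* if every assignment violates at least a $\gamma$ fraction of the constraints.

For suitable constants $D$ and $\gamma>0$, distinguishing the two cases is NP-hard [3]. Under ETH, it also cannot be done in time $f(k)|\psi|^{O(1)}$ [10]. In both statements the bound $D$ comes from the standard expander replacement (see [7]), which keeps the alphabet and whose number of variables depends only on the constraint graph.

**Label cover:** An instance consists of a simple bipartite graph with sides $A$ and $B$, a nonempty label set for each vertex, and for each edge $ab$ a map $\pi_{ab}$ from the labels of $a$ to those of $b$. A labeling $\sigma$ satisfies $ab$ if $\pi_{ab}(\sigma(a))=\sigma(b)$. The *value* is the largest fraction of edges that one labeling satisfies. We use the following standard fact.

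> For each $\eta>0$ there are an integer $\Delta(\eta)\ge2$ and a polynomial-time map from $\psi$ to a label cover instance $\mathcal L_\eta(\psi)$. All vertices of $A$ have the same positive degree, all degrees are at most $\Delta(\eta)$, and $|A|$ is a fixed power of the number of constraints. The value is 1 for a yes-instance and less than $\eta$ for a no-instance.

To obtain it, repeat the constraint–variable game of $\psi$ in parallel $t$ times. The degrees are $2^t$ in $A$ and at most $D^t$ in $B$. By Rao's theorem [16], the required $t$ depends only on $\gamma$ and $\eta$, and not on the alphabet.

Let $a_1\ne a_2$ be vertices of $A$. Labels $\sigma_1$ of $a_1$ and $\sigma_2$ of $a_2$ *clash* if $\pi_{a_1b}(\sigma_1)\ne\pi_{a_2b}(\sigma_2)$ for some common neighbor $b$. The next lemma is the usual list-decoding argument from the hardness of set cover (see [8]).

**Lemma 2.4** *Let $s$ be a positive integer and $\theta>0$. Take a label cover instance as above whose value is less than $\theta/s^3$. Suppose that at least $\theta|A|$ vertices of $A$ are each given a nonempty list of at most $s$ labels. Then one can find, in polynomial time, $s$ of these vertices such that any two labels from different lists clash.*

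**Proof** For each $b\in B$, greedily take a maximal family of listed neighbors whose lists have pairwise disjoint images at $b$. If some family has at least $s$ members, we are done.

Otherwise, for every $b$, the union $U_b$ of these images has fewer than $s^2$ labels. By maximality, $U_b$ meets the image of the list of every listed neighbor of $b$. Label each listed vertex uniformly from its list, and each $b$ with $U_b\neq\emptyset$ uniformly from $U_b$. Every edge at a listed vertex is satisfied with probability at least $1/s^3$. These edges form at least a $\theta$ fraction of all edges, which contradicts the bound on the value. □

**Construction:** Given $\psi$, put
$$\Delta=\Delta(20^{-4}),\qquad w=\Delta^2,\qquad L=100w .$$
The *inner* instance is $\mathcal L_{20^{-4}}(\psi)$, with left side $A$. The *outer* instance is $\mathcal L_{L^{-5}}(\psi)$, with left side $A'$. Let $K=|A||A'|$.

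A *point* is a quadruple $(a,\sigma,a',\sigma')$, where $\sigma$ is a label of $a\in A$ and $\sigma'$ is a label of $a'\in A'$. Its *class* is $(a,a')$, and its *block* is $a'$. Two distinct points

- *clash locally* if they have the same class, or if they have the same block and their inner labels clash;
- *clash* if they clash locally or their outer labels clash.

A *group* is a nonempty set of at most $L$ points that pairwise clash locally. A *clique* is a nonempty set of at most $L^2$ points that pairwise clash. Every group is a clique and lies in a single block.

The graph $H$ has the following nodes: all points, a *hub* $[h]$ for each clique $h$, a *fork* $[g,h]$ for each clique $h$ and group $g\subseteq h$, an *anchor* for each class, and a *root*. Its edges are as follows.

| Edge | Weight |
|---|---|
| $[g,h]$ to its own hub $[h]$ | $1$ |
| $[g,h]$ to every other hub $[h']$ with $g\subseteq h'$ | $w$ |
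| $[g,h]$ to every point of $g$ | $w$ |
| $[g,h]$ to the anchor of every class that meets $g$ | $w$ |
| the root to every hub and every anchor | $w$ |

The graph $H$ is connected, and it has polynomial size because $L$ is a constant. Our metric graph is the shortest-path metric of $H$. Every node set has the same minimum Steiner weight in this metric as in $H$, so we work in $H$.

**Lemma 2.5** *If $\psi$ is a yes-instance, some K-set $Q$ has $l(St(Q))\ge(2w+1)(K-1)$.*

**Proof** Take labelings that satisfy all edges of the inner and outer instances. Let $Q$ contain, from each class, the point carrying these labels. No two points of $Q$ clash, so every clique contains at most one of them.

The *territory* of $q\in Q$ consists of $q$ and all hubs $[h]$ and forks $[g,h]$ with $q\in h$. Territories are pairwise disjoint. No edge of weight 1 leaves a territory.

Let $T$ be a Steiner tree of $Q$ in $H$. Orient it toward some $q_0\in Q$, and say that every other node of $T$ *owns* its outgoing edge. For $q\in Q\setminus\{q_0\}$, follow $T$ from $q$ up to the first node outside the territory of $q$. The edges of this path are owned by nodes of that territory, so the $K-1$ paths are edge-disjoint.

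The first edge of such a path has weight $w$ and ends at a fork $[g,h]$ with $q\in g$, inside the territory. The last edge leaves the territory, so it is another edge of weight $w$. The path therefore weighs at least $2w+1$, unless it has exactly two edges.

Consider a two-edge path $q,[g,h],v$. Every hub adjacent to $[g,h]$ is in the territory of $q$. So $v$ is either a point of $g$ other than $q$, or the anchor of a class meeting $g$. In both cases $v$ lies in no territory, and all edges at $v$ have weight $w$. Hence $v$ owns an edge of weight $w$ that lies on none of our paths.

Let $(a,a')$ be the class of $v$. Since $g$ is a group, the class of $q$ is $(\tilde a,a')$, where $\tilde a$ equals $a$ or has a common neighbor with $a$ in the inner instance. There are at most $1+\Delta(\Delta-1)\le w$ such classes. Thus at most $w$ two-edge paths end at $v$, and the edge owned by $v$ can contribute one further unit to each. Every $q\ne q_0$ is now credited with at least $2w+1$, and no weight is counted twice. □

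**Lemma 2.6** *There is a polynomial-time procedure that, given any K-set $P$ of nodes of $H$, either fails or returns a Steiner tree of $P$ of weight at most $(w+\frac15)K$. If $\psi$ is a no-instance, it never fails.*

**Proof** We connect $P$ to the root. Each node of $P$ *pays* for at most one edge, of weight at most $w$. All other edges count as *overhead*.

Hubs and anchors in $P$ pay for their edges to the root. Assign each point of $P$ to its class, and each fork $[g,h]\in P$ to one class meeting $g$. A class is *heavy* if at least $L$ nodes are assigned to it, and *light* otherwise.

*Step 1: heavy classes.* Suppose that $N\ge L$ nodes are assigned to a class. Join its anchor to the root, and let the assigned forks pay for their edges to the anchor.

Split the assigned points into at most $N/L+1\le2N/L$ groups. For each such group $g$, the points pay for their edges to $[g,g]$, and we add the path from $[g,g]$ through $[g]$ to the root. The overhead for this class is at most
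$$w+(w+1)\frac{2N}{L}\le\frac{5wN}{L}=\frac N{20}.$$
The total overhead of Step 1 is at most $K/20$.

*Step 2: grouping the points of light classes.* If a light class contains at least 20 points of $P$, make these points a group.

Now treat each block separately. Consider its light classes $(a,a')$ that contain between 1 and 19 points of $P$, and give $a$ the list of inner labels of those points. While at least $|A|/20$ of these classes remain, apply Lemma 2.4 to the inner instance with $s=20$ and $\theta=1/20$. It yields 20 classes whose points of $P$ pairwise clash locally. There are fewer than $400\le L$ such points. Make them a group, and remove these classes. When the loop ends, make one group from each remaining class.

At most $K/20$ groups have 20 or more points. The remaining classes give at most $|A'||A|/20=K/20$ further groups. So Step 2 creates at most $K/10$ groups.

*Step 3: connecting the groups.* Make an *item* for each group of Step 2. Also make an item, with group $g$, for each fork $[g,h]\in P$ assigned to a light class. There are at most $K$ items, and at most $L|A|$ in any one block. Distribute them over $L|A|$ rounds, so that each round has at most one item from each block.

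In a round, give each block $a'$ that has an item the list of outer labels in that item. While at least $|A'|/L^2$ items remain, apply Lemma 2.4 to the outer instance with $s=L$ and $\theta=L^{-2}$. It yields $L$ items whose union is a clique. Record this clique, and remove these items. When the loop ends, record each remaining item as a clique by itself. The number of recorded cliques is at most
$$\frac KL+L|A|\cdot\frac{|A'|}{L^2}=\frac{2K}{L}.$$
Join their hubs to the root, with overhead at most $2wK/L=K/50$.

Finally, consider an item with group $g$ that went into the recorded clique $h$. If it came from a fork of $P$, that fork is adjacent to $[h]$ and pays for this edge. If it came from Step 2, its points pay for their edges to $[g,h]$, and we add the unit edge from $[g,h]$ to $[h]$. These unit edges have total weight at most $K/10$.

All of $P$ is now connected to the root, with total weight at most
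$$wK+\frac K{20}+\frac K{50}+\frac K{10}<\Bigl(w+\frac15\Bigr)K .$$
Return a spanning tree of this subgraph. The procedure fails only if the greedy search in Lemma 2.4 finds no suitable family, which cannot happen for a no-instance. □

**Proof of Theorem 2.3** Put $\delta=1/(2w+1)$. If $K<10(2w+1)$, then $\psi$ has a bounded number of constraints, and we solve it by enumeration. Otherwise
$$(2+\delta)\Bigl(w+\frac15\Bigr)K<\Bigl(2w+\frac9{10}\Bigr)K\le(2w+1)(K-1).$$
Run an algorithm of ratio $2+\delta$ on our instance, and give its output $P$ to the procedure of Lemma 2.6. For a no-instance the procedure succeeds. For a yes-instance, Lemma 2.5 gives $l(St(P))>(w+\frac15)K$, so the procedure must fail. We have thus distinguished the two cases without computing a minimum Steiner tree. This proves (a).

Part (b) follows in the same way, because $K$ is bounded by a polynomial in the number $k$ of variables. □

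We close this section with the exact problem.

**Proposition 2.7** *Given a metric graph with integer weights, $K$ and a threshold, it is $\Sigma_2^p$-complete to decide whether $l(St(P))$ exceeds the threshold for some K-set $P$.*

**Proof** Membership is clear. For hardness, take a CNF formula $\varphi(x,y)$ with $\nu\ge1$ variables in total and no empty clause. It is $\Sigma_2^p$-complete to decide whether some assignment of $x$ makes $\varphi$ unsatisfiable in $y$ [17].

Put $M=2\nu+1$. Take a root, and join it by unit edges to $2\nu$ literal nodes. Add the following *sites*:

- one node joined to the root;
- for each variable, a node joined to its two literals;
- for each clause, a node joined to its literals;
- for each variable $x_i$, a site of two nodes, one joined to $x_i$ and the other to $\bar x_i$.

All these edges have weight $2M$. The two nodes in a site of the last kind are also joined to each other, with weight $M$. Let $K$ be the number of sites. Use the shortest-path metric and the threshold $2MK+\nu$.

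Suppose that a K-set does not have exactly one node in each site. Then one of its nodes lies in no site, or two lie in the same site. Its Steiner weight is at most $2MK-M+2\nu$, which is below the threshold.

Otherwise the K-set $P$ specifies an assignment of $x$. If this extends to a satisfying assignment, the true literals give a Steiner tree of weight $2MK+\nu$. Conversely, a Steiner tree of at most this weight has exactly one edge of weight $2M$ at each site, and no edge of weight $M$. So the nodes of $P$ are leaves, and the rest of the tree is the root with at most $\nu$ literals. These include a literal of each variable, so they form an assignment. It extends that of $x$ and satisfies every clause.

Hence $P$ exceeds the threshold exactly when its assignment of $x$ has no satisfying extension. □

## 3 Approximation algorithms for the metric case

We use the furthest-point algorithm of Gonzalez [9] on subsets of $V$.

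**Greedy cover:** Let $C\subseteq V$ be nonempty. If $|C|\le K$, put $S=C$. Otherwise start from any node of $C$, and keep adding a node of $C$ furthest from those already chosen, until the chosen set $S$ has $K$ nodes. We call $S$ the *greedy cover* of $C$. Its *radius* is $r=\max_{v\in C}d(v,S)$.

This takes $O(Kn)$ time. If $r>0$, then $S$ is a K-set. The nodes of $S$ are at mutual distance at least $r$, because each node after the first was, when chosen, at least that far from its predecessors.

A *demand table* is a symmetric array of real numbers $u_{ij}$, for distinct $i,j\in\{1,\dots,K\}$. A numbered K-set $\{q_1,\dots,q_K\}$ *meets* the table if $d(q_i,q_j)\ge u_{ij}$ for all $i\ne j$.

**Filtered greedy search:** The input is a demand table. A state of the search consists of a set $I$ of indices, with a node $p_i$ and a number $r_i$ for each $i\in I$. Initially $I$ is empty. If $|I|=K$, output $\{p_1,\dots,p_K\}$. Otherwise define, for $j\notin I$,
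$$C_j=\{v\in V:\ v\ne p_i\ \text{ and }\ d(v,p_i)\ge u_{ij}-r_i\ \text{ for all } i\in I\},$$
and proceed as follows.

1. Let $j$ be the least index outside $I$. If $C_j$ is empty, abandon this state.
2. Compute the greedy cover $S$ of $C_j$ and its radius $r$. If $|S|=K$, output $S$.
3. For each $s\in S$ and each index $k\notin I$, recurse with $k$ added to $I$, $p_k=s$ and $r_k=r$.

Allowing $k\ne j$ in Step 3 prevents an early choice from using up a node that a later index needs. Every output is a K-set. The search tree has depth at most $K$ and branching at most $K^2$, and a state takes $O(Kn)$ time. The total time is therefore $O(K^{2K+1}n)$.

**Lemma 3.1** *Suppose that some K-set meets the demand table, and that $r^*$ is at least every radius computed in the search. Then the search outputs a K-set with $d(p_i,p_j)\ge u_{ij}-r^*$ for all $i\ne j$.*

**Proof** Let $\{q_1,\dots,q_K\}$ meet the table. We follow a branch on which these conditions hold:

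(i) $d(p_i,q_i)\le r_i$ for $i\in I$;

(ii) $p_i\ne q_k$ for $i\in I$ and $k\notin I$;

(iii) $d(p_i,p_k)\ge u_{ik}-r_i$ for $i,k\in I$ such that $i$ entered $I$ before $k$.

They hold initially. Suppose that they hold in a state with $|I|<K$. For $i\in I$ and $k\notin I$, condition (i) gives
$$d(q_k,p_i)\ge d(q_k,q_i)-d(q_i,p_i)\ge u_{ik}-r_i .$$
Together with (ii), this shows that $q_k\in C_k$ for every $k\notin I$.

In particular, $q_j\in C_j$ for the index $j$ of Step 1. So the state is not abandoned, and some $s\in S$ has $d(s,q_j)\le r$. If $s=q_k$ for some $k\notin I$, take the branch $(s,k)$. Otherwise take the branch $(s,k)$ with $k=j$.

In both cases $d(s,q_k)\le r$, the node $s$ belongs to $C_k$, and $s$ differs from every $q_{k'}$ with $k'\notin I\cup\{k\}$. Thus (i)–(iii) are preserved. When $|I|=K$, condition (iii) proves the lemma. □

It remains to supply the demand tables.

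**Theorem 3.2** *Let $G$ be metric and $0<\varepsilon\le1$. In deterministic time $(2/\varepsilon)^{O(K^2)}n$, one can compute a number $r^*\ge0$ and a list of $(2/\varepsilon)^{O(K^2)}$ K-sets with the following properties.*

*(a) Some listed set $S^*$ has all mutual distances at least $r^*$.*

*(b) For every K-set $\{q_1,\dots,q_K\}$, some listed set $\{p_1,\dots,p_K\}$ satisfies*
$$d(p_i,p_j)\ge d(q_i,q_j)-(1+\varepsilon)r^*\qquad\text{for all } i\ne j.$$

**Proof** Compute the greedy cover $S_0$ of $V$ and its radius $r_0$, and put $S_0$ on the list. For all choices of $c_1,\dots,c_K\in S_0$ and of integers $0\le t_{ij}=t_{ji}\le4/\varepsilon$, run the filtered greedy search on the table
$$u_{ij}=d(c_i,c_j)-2r_0+t_{ij}\,\varepsilon r_0. \tag{1}$$
Add every output to the list. There are at most $K^K(1+4/\varepsilon)^{K(K-1)/2}$ tables, which gives the bounds on time and length.

Let $r^*$ be the largest radius computed, including $r_0$. It is the radius of a listed greedy cover, so (a) holds.

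For (b), let $c_i$ be a node of $S_0$ nearest to $q_i$. Then $|d(q_i,q_j)-d(c_i,c_j)|\le2r_0$. So some choice of the $t_{ij}$ gives
$$d(q_i,q_j)-\varepsilon r_0\le u_{ij}\le d(q_i,q_j). \tag{2}$$
Apply Lemma 3.1 to this table, and use $r_0\le r^*$. □

**Corollary 3.3** *For every spanning structure $\Pi$, the list of Theorem 3.2 contains a $(2+\varepsilon)$-approximate solution of the Π-remote K-set problem. In particular, the metric TSP-remote K-set problem has a $(2+\varepsilon)$-approximation in time $(2/\varepsilon)^{O(K^2)}n$.*

**Proof** Let $Q$ be optimal, and let $P$ be the set given by Theorem 3.2(b). Each member of $\Pi$ has $m$ edges. Summing (b) over a member that attains $l_\Pi(P)$ gives
$$l_\Pi(Q)\le l_\Pi(P)+(1+\varepsilon)mr^*.$$
By (a), $l_\Pi(S^*)\ge mr^*$. Therefore
$$l_\Pi(Q)\le l_\Pi(P)+(1+\varepsilon)\,l_\Pi(S^*)\le(2+\varepsilon)\max\{l_\Pi(P),\,l_\Pi(S^*)\}.$$
The time needed to evaluate a listed set does not depend on $n$. For tours it is $O(K\cdot K!)$. □

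For spanning trees, only $K-1$ distances need to be guessed.

**Theorem 3.4** *For $0<\varepsilon\le1$, the metric MST-remote K-set problem has a deterministic $(2+\varepsilon)$-approximation in time $(K/\varepsilon)^{O(K)}n$.*

**Proof** Proceed as in Theorem 3.2, but with fewer tables. Enumerate the centers $c_i$, a tree $T$ on $\{1,\dots,K\}$, and the integers $t_{ij}$ for the edges of $T$ only. Define $u$ on these edges by (1). For any other pair $i,j$, let $u_{ij}$ be the largest value of $u$ on the path from $i$ to $j$ in $T$. There are at most $K^{2K}(1+4/\varepsilon)^{K-1}$ tables. Define $r^*$ and $S^*$ as before, and return the best listed set.

Let $Q$ be optimal. Consider a table for which $T$ is $MST(Q)$ and (2) holds on the edges of $T$. Since $T$ is a minimum spanning tree, $d(q_i,q_j)$ is at least the length of every edge on the path from $q_i$ to $q_j$. Hence $Q$ meets the table.

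By the definition of $u$ on the other pairs, $T$ is also a minimum spanning tree for the weights $u$. Every spanning tree therefore has $u$-weight at least $l(MST(Q))-(K-1)\varepsilon r_0$. Lemma 3.1 now gives a listed set $P$ with
$$l(MST(P))\ge l(MST(Q))-(1+\varepsilon)(K-1)r^*.$$
Since $l(MST(S^*))\ge(K-1)r^*$, one of $P$ and $S^*$ has ratio at most $2+\varepsilon$. □

For fixed $\varepsilon$, these algorithms run in polynomial time when $K=O(\log n/\log\log n)$ for spanning trees, and when $K=O(\sqrt{\log n})$ for tours.

## 4 Concluding remarks

The main question left open is whether spanning trees and tours admit the ratio $2+\varepsilon$ in time polynomial in both $n$ and $K$. Our results restrict how a negative answer could be proved. Consider polynomial-time reductions from the source problem of Section 2 in which $K$ is bounded by a computable function of the number of variables. Under ETH, Corollary 3.3 shows that no such reduction gives a constant above 2 for these two problems, although one does for Steiner trees.

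For Steiner trees, the best ratio is unknown even among fixed-parameter algorithms. Our $\delta$ is determined by the degree of the inner label cover instance, and a sparser source of local clashes would increase it. It would also be useful to reduce the exponent $K^2$ for tours, since tours are the structure used in the application to starting cities.
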